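# The Order of the Euler Equations in Stochastic Control and Differential Games

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many derivatives are needed to characterize optimal Markov controls by equations that involve neither the value function, nor the horizon, nor the bequest, supplemented by final conditions. The state moves in a compact analytic manifold of dimension $n$. The dynamics are analytic and affine in unconstrained controls, the noise is nondegenerate and uncontrolled, each payoff is concave in its owner's controls, and strategies are smooth. For one decision maker with one control, the order needed in the worst case is $2^{2^{\Theta(n)}}$, whereas $n$ suffices without noise. For games, under a constant rank assumption, such a characterization exists for all running payoffs if and only if the control fields of every player generate the same distribution under Lie brackets. Otherwise, for some payoffs, not even infinite order is enough. For games on a torus with quadratic control costs, constant noise and constant control directions that together span the space, order $2n+3$ suffices for generic data admitting a smooth equilibrium.

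**Keywords** Optimal stochastic control · Euler equation · Markov perfect equilibrium · Differential elimination · Parabolic system

## 1 Introduction

An optimal feedback is usually described through an auxiliary unknown. In dynamic programming this is the value function [1], and in the maximum principle it is the adjoint process [2].

The direct approach eliminates the auxiliary unknown and keeps only partial differential equations for the feedback, which we call Euler equations. It was introduced for deterministic problems by Bourdache-Siguerdidjane and Fliess [3] and carried over to differential games in [4, 5]. Josa-Fombellida and Rincón-Zapatero developed it for controlled diffusions in [6] and for a stochastic game in [7]. The system in [6] has order two and gives both necessary and sufficient conditions.

That system requires the number $m$ of controls to be at least the number $n$ of states, so that the first order condition can be solved for the adjoint variable. For $m<n$, Remark 3.2 of [6] proposes taking $n-m+1$ Itô differentials of the first order condition, and leaves the matter open. In games the restriction is more serious, since it falls on each player separately.

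The purpose of this paper is to find the order that the direct approach really requires. There are three results.

First, for one decision maker the worst case order is doubly exponential in $n$. We construct problems with one control and payoff $-u^2/2$ that admit no Euler system of order at most $2^{2^{cn}}$, whatever the form of its equations (Theorem 3.1). Conversely, order $(10(n+1)(m+1))^{2^{n+1}}$ suffices under the assumptions listed below, independently of the coefficients (Theorem 4.1). The cause is the noise: without it, and with one control, the count proposed in [6] is enough (Remark 4.1).

Second, for games we give a criterion for the direct approach to work at all. Suppose that the control fields of each player, with their Lie brackets, span a distribution of constant positive rank. An Euler system exists for all running payoffs if and only if these distributions coincide (Theorem 5.1). The drift and the noise play no role in the criterion.

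Third, in a basic class of games on the torus the failure is exceptional. An explicit system of order $2n+3$ characterizes the equilibrium for an open dense set of the data that admit a smooth one, even if each player has a single control (Theorem 5.2).

The results are subject to the following restrictions:

(i) the state space is a compact analytic manifold, which includes periodic problems in $\mathbb R^n$;

(ii) the dynamics are analytic and affine in the controls, and the noise is nondegenerate and uncontrolled;

(iii) the controls are unconstrained, and each payoff is concave in its owner's controls;

(iv) the strategies are Markovian and of class $\mathcal C^\infty$.

The tools have several antecedents. The lower bound rests on the semigroups of Mayr and Meyer [8], and on representing reaction rules by differential operators, as in Doi [9]. Transferring lower bounds from polynomial ideals to equations with constant coefficients is familiar in differential elimination; see [10, 11]. It does not give Theorem 3.1, because control problems with constant coefficients have Euler systems of order two. The algebraic part of the upper bound is the method of Hermann [12], as adapted to differential operators by Grigoriev and Chistov [13, 14]. We prove the version we need, and combine it with standard bases [15] and an energy estimate. The dimension count in Theorem 5.2 is of the kind used by Takens [16].

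Section 2 states the problem and defines Euler systems. Sections 3 and 4 prove the lower and the upper bound. Games are treated in Sect. 5, and Sect. 6 concludes.

## 2 Control Problem

Let $M$ be a compact connected real analytic submanifold of a Euclidean space, of dimension $n$ and without boundary, and let $0<T<\infty$. Vector fields are identified with first order operators. *Smooth* means $\mathcal C^\infty$. A function is *flat at* $\tau$ if it vanishes with all its derivatives on $\{\tau\}\times M$. For $N\le\infty$, the *$N$-jet* of a function at $(t,x)$ consists of that point and the derivatives of order at most $N$ there.

The state obeys the Stratonovich equation
$$d\xi=\Big(f+\sum_{j=1}^m u^jX_j\Big)(s,\xi)\,ds+\sum_{l=1}^d\sigma^{(l)}(s,\xi)\circ dw^l,\qquad u\in\mathbb R^m.\tag{1}$$
There are $I\ge1$ players. The sets $\mathcal C_1,\dots,\mathcal C_I$ form a partition of $\{1,\dots,m\}$. Player $i$ chooses the controls $u^j$, $j\in\mathcal C_i$, and has running payoff $L^i(t,x,u)$. When $I=1$ we omit the index $i$.

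**Assumption A1** The fields $f,X_j,\sigma^{(l)}$ are tangent to $M$ and analytic near $[0,T]\times M$. The $\sigma^{(l)}$ span the tangent space at every point.

**Assumption A2** Each $L^i$ is smooth, and concave in $(u^j)_{j\in\mathcal C_i}$.

Given an interval $[\tau',\tau]\subset[0,T]$ with $\tau'<\tau$, a *profile* is a smooth map $\phi:[\tau',\tau]\times M\to\mathbb R^m$. Put
$$\mathcal A=f+\tfrac12\sum_l(\sigma^{(l)})^2,\qquad P=\partial_t+\mathcal A,\qquad P^\phi=P+\sum_j\phi^jX_j .$$
For smooth bequests $S^i$ on $M$, the feedback $u(s)=\phi(s,\xi(s))$ yields
$$J^i(t,x)=\mathrm E_{tx}\Big\{\int_t^\tau L^i(s,\xi(s),u(s))\,ds+S^i(\xi(\tau))\Big\}.\tag{2}$$

We use the basic theory of parabolic systems with scalar principal part on compact manifolds [17]. Linear systems have unique smooth solutions. Semilinear systems have unique smooth solutions for a short time. The data for which the solution exists on a given interval form an open set, on which the solution depends continuously in $\mathcal C^\infty$. In particular, $J^i$ is the unique smooth solution of
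$$P^\phi J^i+L^i(t,x,\phi)=0,\qquad J^i(\tau,\cdot)=S^i.\tag{3}$$

**Definition 2.1** (Equilibrium) A profile is a (Markov perfect) equilibrium if no player can increase (2), at any initial condition, by changing his components to other smooth ones. For $I=1$ it is called optimal.

**Lemma 2.1** *A profile is an equilibrium if and only if*
$$X_jJ^i+L^i_{u^j}(t,x,\phi)=0,\qquad j\in\mathcal C_i,\quad i=1,\dots,I.\tag{4}$$

*Proof* If (4) holds, concavity gives $P^\psi J^i+L^i(\cdot,\psi)\le0$ for each deviation $\psi$ of player $i$. By Itô's formula the deviation is not profitable.

Conversely, let $e$ be the left side of (4), and obtain $\psi$ by adding $\varepsilon e$ to $\phi^j$. For small $\varepsilon>0$ we have $P^\psi J^i+L^i(\cdot,\psi)\ge\varepsilon e^2/2$. So $\psi$ is profitable unless $e\equiv0$. □

We say that $\phi$ satisfies the *final conditions* for $S$ if the left sides of (4) are flat at $\tau$. These are explicit differential relations between $\phi$ and $S$, since differentiating (3) gives the Taylor series of $J^i$ at $t=\tau$. The first of them is condition (10) of [6].

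**Definition 2.2** (Euler System) Fix the dynamics and the running payoffs. An Euler system of order $N\le\infty$ is a set $\mathcal E$ of $N$-jets such that, for every interval $[\tau',\tau]$ and all smooth bequests:

(i) all $N$-jets of an equilibrium belong to $\mathcal E$;

(ii) a profile whose $N$-jets all belong to $\mathcal E$, and which satisfies the final conditions, is an equilibrium.

As in [6], the horizon and the bequests enter only through the final conditions. No regularity is required of $\mathcal E$. Our negative results therefore cover inequalities and case distinctions as well as equations. In the positive results, $\mathcal E$ is given by finitely many PDEs.

## 3 Necessary Order

In this section $I=m=1$. We look for a reward that affects the optimal control, but only through a time derivative of very high order. The delay will be the length of a computation carried out by the generator $\mathcal A$.

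All words below are commutative. We use the following result of Mayr and Meyer [8]. There is a constant $\kappa_0$ such that, for every $k\ge1$, some commutative semigroup presentation has these properties:

- it has at most $\kappa_0k$ generators and $\kappa_0k$ relations;
- each side of each relation is a nonempty word of length at most $\kappa_0$;
- for four of its generators $\mathsf s,\mathsf c,\mathsf f,\mathsf b$, the word $\mathsf{sc}$ is equivalent to $\mathsf{fcb}^{2^{2^k}}$ and to no other word containing $\mathsf f$.

**Lemma 3.1** *There is a constant $\kappa$ with the following property. For each $k\ge1$ there are an alphabet of $r\le\kappa k$ letters, reversible rules $ac\leftrightarrow bd$ each involving four distinct letters, a word $\alpha_0$ and a letter $\mathsf f$, such that some word containing $\mathsf f$ can be reached from $\alpha_0$, and the least number $\nu$ of moves needed satisfies $\nu\ge2^{2^k}-\kappa$.*

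*Proof* Add to the generators a blank $\mathsf o$ and a marker $q_0$. For each relation $a_1\cdots a_p\equiv a_{p+1}\cdots a_{p'}$, add new markers $q_1,\dots,q_{p'-1}$, put $q_{p'}=q_0$, and take the rules
$$q_{l-1}a_l\leftrightarrow q_l\,\mathsf o\quad(1\le l\le p),\qquad q_{l-1}\mathsf o\leftrightarrow q_l\,a_l\quad(p<l\le p').\tag{5}$$
Let $\alpha_0$ be $q_0\mathsf{sc}$ followed by many blanks. With enough blanks, the rules reproduce any given derivation in the semigroup. Hence a word containing $\mathsf f$ can be reached.

Define a multiplicative map $\pi$ that fixes the generators and erases $\mathsf o$ and $q_0$. Let it send $q_l$ to $a_1\cdots a_l$ if $l\le p$, and to $a_{l+1}\cdots a_{p'}$ if $l>p$. The two sides of each rule have equivalent images. So if a reachable word $\alpha$ contains $\mathsf f$, then $\pi(\alpha)=\mathsf{fcb}^{2^{2^k}}$. Since $\alpha$ has exactly one marker, it contains at least $2^{2^k}-\kappa_0$ letters $\mathsf b$. Each move adds at most one. □

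**Proposition 3.1** (Hidden Reward) *Let $r,\nu$ be as in Lemma 3.1. Let $M=\mathbb S^1\times\mathbb S^{2r-1}$, let $\theta$ be the angle on the first factor, and let $X=\partial_\theta$. There are time independent dynamics satisfying A1, with control field $X$, and a smooth real function $G$ on $M$, such that*
$$X\mathcal A^jG\equiv0\quad(0\le j\le\nu),\qquad X\mathcal A^{\nu+1}G\not\equiv0.\tag{6}$$

*Proof* Regard $\mathbb S^{2r-1}$ as the unit sphere of $\mathbb C^r$, with one coordinate $z_a$ for each letter, and identify words with monomials. A skew-Hermitian matrix $B$ defines a real rotation field $z\mapsto Bz$, which acts on holomorphic polynomials as $\sum_b(Bz)_b\partial_b$, where $\partial_b=\partial/\partial z_b$. Thus there are real rotation fields that act on these polynomials as
$$R_{ab}=z_a\partial_b-z_b\partial_a,\qquad R'_{ab}=\mathrm i(z_a\partial_b+z_b\partial_a),\qquad Y=\mathrm i z_{\mathsf f}\partial_{\mathsf f}.$$
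Define the real operator
$$\mathcal M=\tfrac12\sum(R_{ab}R_{cd}-R'_{ab}R'_{cd}),$$
where the sum runs over the rules $ac\leftrightarrow bd$. Expanding the products shows that, on holomorphic polynomials,
$$\mathcal M=\sum\big(z_az_c\,\partial_b\partial_d+z_bz_d\,\partial_a\partial_c\big).\tag{7}$$

The Laplacian $\Delta$ of the sphere is the sum of the squares of a basis of the rotation fields. The two factors of each product in $\mathcal M$ commute, so $\mathcal M$ is a symmetric quadratic form in the same fields. For small $\varepsilon>0$, the operator $\Delta+2\varepsilon\mathcal M$ is therefore again the sum of the squares of a basis. Consequently
$$\mathcal A=\tfrac12\partial_\theta^2+\tfrac12\Delta+\varepsilon\mathcal M+\cos\theta\;Y$$
is the generator of dynamics satisfying A1.

Let $p_0$ be the monomial $\alpha_0$. Homogeneous holomorphic polynomials of its degree are harmonic, so $\frac12\Delta$ acts on them as a scalar $\lambda$. By (7), $\mathcal M^jp_0$ is a combination, with positive coefficients, of the words reachable in exactly $j$ moves. Hence $Y\mathcal M^jp_0=0$ for $j<\nu$, while $Y\mathcal M^\nu p_0\ne0$.

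By induction, $\mathcal A^jp_0=(\lambda+\varepsilon\mathcal M)^jp_0$ for $j\le\nu$. These functions do not depend on $\theta$. One more application of $\mathcal A$ gives
$$X\mathcal A^{\nu+1}p_0=-\varepsilon^\nu\sin\theta\;Y\mathcal M^\nu p_0 .$$
A nonzero homogeneous holomorphic polynomial of positive degree has nonzero real part on the sphere. Since $X$ and $\mathcal A$ are real, $G=\operatorname{Re}p_0$ satisfies (6). □

**Theorem 3.1** (Lower Bound) *There is $c>0$ such that, for all sufficiently large $n$, there is a problem satisfying A1 and A2, with $\dim M=n$, one control, time independent dynamics and $L=-u^2/2$, that has no Euler system of order $N\le2^{2^{cn}}$.*

*Proof* Take the dynamics of Proposition 3.1 with $k=\lfloor n/(2\kappa)\rfloor$. Bring the dimension up to $n$ by adding circles with independent Brownian motions, which does not affect (6). It suffices to exclude the orders $N\le\nu+1$.

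Let $\chi\ge0$ be smooth, nonzero and compactly supported in $(T/2,T)$. If $\chi$ is multiplied by a small enough constant, the problem
$$V_t+\mathcal AV+\tfrac12(XV)^2+\chi(t)G=0,\qquad V(T,\cdot)=0\tag{8}$$
has a smooth solution on $[T/2,T]$. Put $\phi=XV$.

*Step 1: every $(\nu+1)$-jet of $\phi$ is the jet of an optimal control.* Fix $\tau\in[T/2,T]$. On a short interval $[\tau',\tau]$, solve
$$U_t+\mathcal AU+\tfrac12(XU)^2=0,\qquad U(\tau,\cdot)=V(\tau,\cdot).$$
By Lemma 2.1, $XU$ is optimal for the payoff $-u^2/2$ and the bequest $V(\tau,\cdot)$. The Taylor series of $W=V-U$ at $t=\tau$ satisfies
$$W_t=-\mathcal AW-\tfrac12(XV+XU)\,XW-\chi G.\tag{9}$$

Let $E_j$ be the span of $\{\mathcal A^lG:l<j\}$. By (6), $X$ annihilates $E_{\nu+1}$. We claim that $\partial_t^jW(\tau,\cdot)\in E_j$ for $j\le\nu+1$. This is clear for $j=0$. Suppose it holds up to some $j\le\nu$, and differentiate (9) $j$ times. The product term vanishes at $\tau$, so
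$$\partial_t^{j+1}W(\tau,\cdot)=-\mathcal A\,\partial_t^jW(\tau,\cdot)-\chi^{(j)}(\tau)G\in E_{j+1}.$$
This proves the claim. It follows that
$$\partial_t^j\phi(\tau,\cdot)=\partial_t^jXU(\tau,\cdot)\quad\text{on }M,\qquad 0\le j\le\nu+1.\tag{10}$$

*Step 2: $\phi\not\equiv0$.* Otherwise (8) is linear, and
$$XV(t,\cdot)=\int_t^T\chi(s)\,Xe^{(s-t)\mathcal A}G\,ds .$$
By (6),
$$Xe^{h\mathcal A}G=\frac{h^{\nu+1}}{(\nu+1)!}X\mathcal A^{\nu+1}G+O(h^{\nu+2}).$$
At a suitable point of $M$, this has a fixed nonzero sign for small $h>0$. Taking $t$ slightly below the largest point of the support of $\chi$, we obtain $XV\not\equiv0$, a contradiction.

*Step 3.* Suppose that $\mathcal E$ is an Euler system of order $N\le\nu+1$. By Step 1 it contains all $N$-jets of $\phi$. Since $\phi=0$ near $T$, it satisfies the final conditions for $S=0$. Hence $\phi$ is optimal for $S=0$. But by Step 2 its payoff is negative somewhere, whereas $u\equiv0$ has payoff zero. □

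**Remark 3.1** Identity (10) holds on the whole of $M$. The obstruction therefore concerns the number of time derivatives, and it persists for conditions that use all space derivatives or are nonlocal in space. Each Itô differential contributes one time derivative. Thus $n-m+1$ of them cannot produce necessary and sufficient conditions in general.

## 4 Sufficient Order

We now show that doubly exponential order is always enough for $I=1$. Put
$$X_0=P,\qquad g_j=-L_{u^j}(t,x,\phi)\quad(1\le j\le m),\qquad g_0=-L(t,x,\phi)-\sum_{j=1}^m\phi^jg_j .$$
By Lemma 2.1 and (3), $\phi$ is optimal if and only if there is a smooth $V$ with $V(\tau,\cdot)=S$ and
$$X_jV=g_j,\qquad j=0,\dots,m.\tag{11}$$

Let $\mathcal R$ be the ring of functions analytic near $[0,T]\times M$. It is a domain. It is Noetherian by the theorem of Frisch [18], according to which the germs of real analytic functions along a compact semianalytic set form a Noetherian ring.

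Let $\mathcal D$ be the ring of differential operators in $(t,x)$ that are analytic near $[0,T]\times M$. A *syzygy* is a tuple $(A_0,\dots,A_m)\in\mathcal D^{m+1}$ with $\sum_jA_jX_j=0$. Its order is the largest order of the $A_j$. Each syzygy eliminates $V$ from (11) and gives an equation for $\phi$ alone:
$$\sum_{j=0}^mA_jg_j=0.\tag{12}$$
The syzygies of order at most $N$ form a finitely generated $\mathcal R$-module, so they give finitely many equations. We shall take
$$N(n,m)=\big(10(n+1)(m+1)\big)^{2^{n+1}}.$$

**Lemma 4.1** *Let $K$ be a field of characteristic zero with commuting derivations $\partial_1,\dots,\partial_q$, and let $\mathcal K_q=K[\partial_1,\dots,\partial_q]$ be its ring of differential operators. Let $H$ be a matrix over $\mathcal K_q$ with $r$ rows and entries of order at most two. Then the left module $\{y\in\mathcal K_q^r:yH=0\}$ is generated by elements of order at most $(10qr)^{2^q}$.*

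*Proof* We follow the method of [12–14] and use induction on $q$. The case $q=0$ is trivial.

The ring $\mathcal K_q$ is an Ore domain. Let $\varrho$ be the rank of $H$ over its skew field of fractions. We may assume $\varrho\ge1$. Deleting dependent columns and permuting rows, we may also assume that $H$ has $\varrho$ columns and that its first $\varrho$ rows form a matrix $H'$ invertible over the skew field.

Put $D=4q\varrho$. The operators of order at most $D$ form a space of dimension $\binom{D+q}{q}$ over $K$, on either side. Moreover,
$$\binom{D+2+q}{q}\Big/\binom{D+q}{q}\le\Big(1+\frac2D\Big)^q\le e^{1/(2\varrho)}<\frac{\varrho+1}{\varrho}.$$
So any $\varrho+1$ rows of length $\varrho$ and order at most two satisfy a nontrivial left relation of order at most $D$. The same holds for columns and right relations. Since $H'$ is invertible, we obtain:

(a) for each $i>\varrho$, a solution $y^{(i)}$ of order at most $D$, supported on $\{1,\dots,\varrho,i\}$, whose $i$th entry $a_i$ is nonzero;

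(b) for each $j\le\varrho$, a column $c_j$ of order at most $D$ such that the only nonzero entry of $H'c_j$ is the $j$th, say $b_j\ne0$.

After a rational linear change of the derivations, each $a_i$ contains the term $\partial_q^{\operatorname{ord}a_i}$ with a nonzero coefficient in $K$. Write $\deg$ for the degree in $\partial_q$. By division with remainder, we can subtract left multiples of the $y^{(i)}$ from any solution $y$ so that $\deg y_i<D$ for all $i>\varrho$. If $H_i$ denotes the $i$th row, then
$$0=yHc_j=y_jb_j+\sum_{i>\varrho}y_iH_ic_j .$$
Thus $\deg y_j\le2D+1<10qr$ for $j\le\varrho$.

It remains to generate the solutions of the form $y=\sum_{k<10qr}v_k\partial_q^k$ with $v_k\in\mathcal K_{q-1}^r$. Write $\partial_q^kH=\sum_lH_{kl}\partial_q^l$, where the $H_{kl}$ have entries in $\mathcal K_{q-1}$ of order at most two. Then $yH=0$ means that $\sum_kv_kH_{kl}=0$ for all $l$. This is a problem of the same kind over $\mathcal K_{q-1}$, with $10qr^2$ rows. Putting $\mu=10qr$, the induction hypothesis gives generators of order at most
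$$\mu+\Big(\frac{q-1}{q}\mu^2\Big)^{2^{q-1}}\le\mu^{2^q}.\qquad\square$$

**Proposition 4.1** (Recovery of the Value) *Assume A1. Let $g_0,\dots,g_m$ be any smooth functions on $[\tau',\tau]\times M$ that satisfy (12) for all syzygies of order at most $N(n,m)$. Let $J$ be a smooth function such that $X_jJ-g_j$ is flat at $\tau$ for $j=0,\dots,m$. Then (11) has a smooth solution with $V(\tau,\cdot)=J(\tau,\cdot)$.*

*Proof* *Step 1: (12) holds for every syzygy.* Let $K$ be the fraction field of $\mathcal R$. Choose $n$ ambient coordinates that form a chart of $M$ at some point, and hence off a proper analytic subset. The corresponding partial derivatives, together with $\partial_t$, are commuting derivations of $K$. We have $\mathcal D\subset\mathcal K_{n+1}$. Every element of $\mathcal K_{n+1}$ belongs to $\mathcal D$ after multiplication on the left by a nonzero element of $\mathcal R$.

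By Lemma 4.1, every syzygy is therefore a left $\mathcal K_{n+1}$-combination of syzygies of order at most $N(n,m)$. So (12) holds for it off the zero set of a nonzero analytic function. By continuity it holds everywhere.

*Step 2: the error.* Solve $PV=g_0$ with $V(\tau,\cdot)=J(\tau,\cdot)$, and put $e_j=X_jV-g_j$. Since $P(V-J)$ is flat at $\tau$, so are $V-J$ and all the $e_j$. By Step 1, the formula
$$\Lambda\Big(\sum_jA_jX_j\Big)=\sum_jA_je_j$$
gives a well defined $\mathcal D$-linear map on the left ideal $\mathcal J=\sum_{j=0}^m\mathcal DX_j$. Its values are flat at $\tau$, and $\Lambda(P)=e_0=0$.

*Step 3: a closed system.* Let $\mathcal D'\subset\mathcal D$ consist of the operators without time derivatives, and put $\mathcal I=\mathcal J\cap\mathcal D'$. The ring of principal symbols of $\mathcal D'$ is generated over $\mathcal R$ by the symbols of the tangential projections of the ambient coordinate fields. It is therefore Noetherian.

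Choose $Q_1,\dots,Q_s\in\mathcal I$, of orders $d_1,\dots,d_s$, whose symbols generate the ideal of symbols of $\mathcal I$. Subtracting leading terms repeatedly, we can write each $Q\in\mathcal I$ as $\sum_kB_kQ_k$, with $B_k\in\mathcal D'$ of order at most $\operatorname{ord}Q-d_k$.

The commutator $[P,Q_l]$ belongs to $\mathcal I$ and has order at most $d_l+1$. Also $\Lambda(Q_lP)=0$. Hence the functions $y_l=\Lambda(Q_l)$ satisfy
$$Py_l=\Lambda([P,Q_l])=\sum_kB_{lk}y_k,\qquad\operatorname{ord}B_{lk}\le d_l+1-d_k.\tag{13}$$

*Step 4: uniqueness.* Let $\|\cdot\|_p$ be the norm of the Sobolev space $H^p(M)$, and let $p_l=\max_kd_k-d_l$. Put
$$E_0(t)=\sum_l\|y_l(t)\|_{p_l}^2,\qquad E_1(t)=\sum_l\|y_l(t)\|_{p_l+1}^2 .$$
By (13), $\|B_{lk}y_k\|_{p_l}\le C\|y_k\|_{p_k+1}$. Gårding's inequality for the elliptic operator $\mathcal A$ gives, for some $c_0>0$,
$$-E_0'\le-c_0E_1+CE_0+C(E_0E_1)^{1/2}\le C'E_0 .$$
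As $E_0(\tau)=0$, all the $y_l$ vanish. So $\Lambda=0$ on $\mathcal I$. This ideal contains $X_1,\dots,X_m$, and hence $e_1=\dots=e_m=0$. □

**Theorem 4.1** (Upper Bound) *Let $I=1$ and assume A1 and A2. Equations (12), for the syzygies of order at most $N(n,m)$, form an Euler system of order $N(n,m)$.*

*Proof* Necessity follows from (11). For sufficiency, let $J$ be the payoff of $\phi$. The final conditions say that $X_jJ-g_j$ is flat at $\tau$ for $j\ge1$. By (3),
$$PJ-g_0=-\sum_{j\ge1}\phi^j(X_jJ-g_j)$$
is flat too. Proposition 4.1 gives a solution of (11) with final value $S$, so $\phi$ is optimal. □

Let $N^*(n)$ be the least order that suffices for all problems satisfying A1 and A2 with $I=1$ and $m\le n=\dim M$. Theorems 3.1 and 4.1 give, for large $n$,
$$2^{2^{cn}}\le N^*(n)\le2^{2^{(1+o(1))n}}.$$
The same bounds hold if we restrict to $m=1$.

**Remark 4.1** (Deterministic Case) If $\sigma\equiv0$ and $m=1$, with the other assumptions unchanged, order $n=n-m+1$ suffices.

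Define vector fields $Z_0=X_1$, $Z_{k+1}=[P,Z_k]$, and functions $h_0=g_1$, $h_{k+1}=Ph_k-Z_kg_0$. Let $r\le n$ be the first index for which $Z_0,\dots,Z_r$ are everywhere dependent. By Cramer's rule, $\delta Z_r=\sum_{k<r}c_kZ_k$ with analytic $c_k$, where $\delta\not\equiv0$ is the Gram determinant of $Z_0,\dots,Z_{r-1}$. Since (11) implies $Z_kV=h_k$, the equation $\delta h_r=\sum_{k<r}c_kh_k$ is necessary. Its order is at most $r$.

Conversely, assume this equation and the final conditions. Solve $PV=g_0$ with final value $S$, and put $e=X_1V-g_1$. Then $e$ is flat at $\tau$, and $\delta P^re=\sum_{k<r}c_kP^ke$.

The integral curves of $P$ on which $\delta\not\equiv0$ have dense union. Along each of them this is a linear ODE with finitely many singular points. Between those points, its solutions are spanned by the functions $X_1W$, where $W$ is an analytic first integral of $P$. These functions are analytic along the whole curve. So a smooth solution that is flat at the right end of one such interval vanishes on it. Proceeding backwards from $\tau$ gives $e=0$.

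## 5 Differential Games

In a game, equation (3) contains the terms $\phi^jX_jJ^i$ with $j\notin\mathcal C_i$. They involve the shadow prices that player $i$ attaches to the actions of the rivals, which do not appear in (4).

Let $\mathfrak L_i(t,x)$ be the span at $(t,x)$ of the fields $X_j$, $j\in\mathcal C_i$, and of their iterated Lie brackets.

**Assumption A3** Each $\mathfrak L_i$ has constant positive dimension on $[0,T]\times M$.

**Theorem 5.1** (Criterion for Games) *Let the dynamics satisfy A1 and A3. The following are equivalent:*

*(a) $\mathfrak L_1=\dots=\mathfrak L_I$;*

*(b) for all running payoffs satisfying A2, there is an Euler system of finite order;*

*(c) for all running payoffs satisfying A2, there is an Euler system of order $\infty$.*

*Proof* Clearly (b) implies (c).

*(a) implies (b).* Fix $i$. By compactness, finitely many of the fields and brackets of player $i$ span $\mathfrak L_i$ at every point. By (a), every $X_j$ is a combination of them. The coefficients can be taken analytic, since the pseudoinverse of an analytic matrix of constant rank is analytic. Expanding the brackets, we get
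$$X_j=\sum_{k\in\mathcal C_i}B^i_{jk}X_k,\qquad B^i_{jk}\in\mathcal D',\quad j=1,\dots,m.$$
Put $g_k=-L^i_{u^k}(t,x,\phi)$ for $k\in\mathcal C_i$, and
$$g_0^i=-L^i(t,x,\phi)-\sum_{j=1}^m\sum_{k\in\mathcal C_i}\phi^jB^i_{jk}g_k .$$
Then (3) and (4) for player $i$ are equivalent to the solvability of
$$PV=g^i_0,\qquad X_kV=g_k\quad(k\in\mathcal C_i),\qquad V(\tau,\cdot)=S^i.\tag{14}$$

For each $i$, impose (12) for the syzygies of $P$ and $(X_k)_{k\in\mathcal C_i}$ of order at most $N(n,m)$. These equations are necessary, and have finite order in $\phi$. By (3),
$$PJ^i-g_0^i=-\sum_{j,k}\phi^jB^i_{jk}(X_kJ^i-g_k),$$
which is flat at $\tau$ under the final conditions. Proposition 4.1 then solves (14) for every $i$.

*(c) implies (a).* Suppose that (a) fails. Each $\mathfrak L_i$ is involutive. So, after renumbering the players, some $X_j$ with $j\notin\mathcal C_1$ lies outside $\mathfrak L_1$ at a point of $(0,T)\times M$. By the Frobenius theorem, there is a smooth function $W$ near that point with
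$$X_kW=0\quad(k\in\mathcal C_1),\qquad X_jW\ne0.$$
Choose $\tau'>0$ and an open neighborhood $O$ of the point whose closure lies in the domain of $W$ and in $(\tau',T)\times M$.

Since $\mathfrak L_1\ne0$, there is $Z\in\mathcal C_c^\infty(O)$ with $X_kZ\not\equiv0$ for some $k\in\mathcal C_1$. Scale $Z$ so that $X_j(W-Z)\ne0$ on $\overline O$. Let $\phi$ be a profile on $[\tau',T]$ whose only nonzero component is the $j$th, with
$$\phi^j=-\frac{P(W-Z)}{X_j(W-Z)}\quad\text{on }O.$$
Thus $P^\phi W=P^\phi Z$ on $O$. Define the running payoffs
$$L^i=\ell^i-\tfrac12\sum_{k\in\mathcal C_i}(u^k-\phi^k)^2,\qquad\ell^1=-P^\phi Z,\qquad\ell^i=0\quad(i>1),$$
extended smoothly to $[0,T]$. They satisfy A2.

With zero bequests, the payoffs of $\phi$ are $(Z,0,\dots,0)$. They vanish near $T$, so the final conditions hold. Condition (4) fails for player 1, so $\phi$ is not an equilibrium.

It remains to show that every $\infty$-jet of $\phi$ is the jet of an equilibrium. By Lemma 2.1, the equilibria are the profiles $\psi^k=\phi^k+X_kV^i$, $k\in\mathcal C_i$, where $V$ solves the semilinear system
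$$P^\psi V^i+L^i(t,x,\psi)=0,\qquad i=1,\dots,I.\tag{15}$$
Near every point, (15) has a local solution with $\psi=\phi$. Off the support of $Z$ it is $V=0$, and on $O$ it is $V=(W,0,\dots,0)$.

Given $(\tau,x)$ with $\tau\ge\tau'$, choose bequests that agree near $x$ with such a local solution at time $\tau$. Solve (15) on a short interval ending at $\tau$. The Taylor series of the solution at $(\tau,x)$ is determined by that of the bequests at $x$, so it equals the series of the local solution. The resulting equilibrium has the same $\infty$-jet as $\phi$ at $(\tau,x)$.

Thus any set satisfying (i) of Definition 2.2 violates (ii). □

For example, two bracket generating control fields per player are enough, whatever $n$ is. On the torus, $n-1$ constant fields per player are not enough if their spans differ.

**Remark 5.1** The payoffs in the last proof are not analytic, but the failure occurs for the simplest quadratic ones as well. On the two-dimensional torus take
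$$d\xi^i=u^i\,ds+dw^i,\qquad L^i=-\tfrac12(u^i)^2,\qquad i=1,2.$$
Let $h\ge0$ and $k$ be nonzero smooth functions of $x^2$ with disjoint supports. Let $\phi$ be the equilibrium, on a short interval, for the bequests $(0,k\sin x^1)$. Then $\phi^1=0$.

Now use the same $\phi$ with the bequests $(h,k\sin x^1)$. Off the support of $h$, the final conditions are unchanged. Near that support, $\phi$ and $J^2$ vanish to infinite order at $t=\tau$, and the Taylor series of $J^1$ does not depend on $x^1$. So the final conditions hold there too.

If $\phi$ were still an equilibrium, then $J^1_{x^1}=0$, and differentiating (3) would give $\phi^2_{x^1}J^1_{x^2}=0$. Near a point $(\tau,x)$ with $k'\cos x^1\ne0$, this forces $J^1_{x^2}=0$, then $J^1_t=0$, and so $J^1=h=0$. But $J^1=\mathrm E_{tx}h(\xi^2(\tau))>0$ for $t<\tau$. Hence this game has no Euler system of any order.

We finally show that, in a class containing this game, the rivals' reactions generically reveal the missing shadow prices.

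**Assumption A4** $M$ is the flat torus. The $\sigma^{(l)}$ are constant. The $X_j$ are nonzero constant vectors that together span $\mathbb R^n$. The payoffs are $L^i=\ell^i(t,x)-\frac12\sum_{j\in\mathcal C_i}(u^j)^2$.

Let $F=f+\sum_j\phi^jX_j$. For player $i$, fix one index $k\in\mathcal C_i$ and write $X=X_k$. At an equilibrium, $X_j^{\mathrm T}\nabla J^i=\phi^j$ for $j\in\mathcal C_i$. Applying $X^r$ to (3), with derivatives of $L^i$ understood as total derivatives, gives
$$(X^rF)^{\mathrm T}\nabla J^i=-X^rL^i-P^\phi X^{r-1}\phi^k-\sum_{s=1}^{r-1}\binom rs(X^sF)^{\mathrm T}\nabla X^{r-s-1}\phi^k.$$
These relations, for $j\in\mathcal C_i$ and $r=1,\dots,2n$, form a linear system $H_i\nabla J^i=h_i$. Its coefficients depend only on the $(2n+1)$-jet of $\phi$.

Call a jet *regular* if every $H_i$ has rank $n$. At regular jets put
$$\Gamma^i=(H_i^{\mathrm T}H_i)^{-1}H_i^{\mathrm T}h_i,$$
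which takes the place of formula (8) of [6], and impose
$$X_j^{\mathrm T}\Gamma^i=\phi^j\ \ (j\in\mathcal C_i),\qquad\partial_t\Gamma^i+\tfrac12\sum_l(\sigma^{(l)})^2\Gamma^i+\nabla\big(F^{\mathrm T}\Gamma^i+L^i\big)=0.\tag{16}$$
Multiply by a high enough power of $\prod_i\det(H_i^{\mathrm T}H_i)$. Then (16) becomes a system of order $2n+3$ that is polynomial in the derivatives of $\phi$ and holds automatically at the other jets. Every equilibrium satisfies it.

**Theorem 5.2** (Generic Games) *Assume A1 and A4. Let $\mathcal G$ be the set of smooth data $(\ell,S)$ that admit a smooth equilibrium on $[0,T]$. For all data in an open dense subset of $\mathcal G$, in the $\mathcal C^\infty$ topology, a profile is an equilibrium if and only if it satisfies (16) and the final conditions.*

*Proof* Every smooth $V=(V^1,\dots,V^I)$ is the equilibrium payoff for exactly one $(\ell,S)$, which is read from (3) with $\phi^j=X_jV^i$, $j\in\mathcal C_i$. By the parabolic theory recalled in Sect. 2, this correspondence is a homeomorphism onto $\mathcal G$.

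We first show that all jets of the equilibrium are regular for an open dense set of $V$. Openness follows from compactness. For density, put $\Pi_p=\sum_{j\in\mathcal C_p}X_jX_j^{\mathrm T}$, so that
$$X^rF=X^rf+\sum_{p=1}^I\Pi_p\nabla X^rV^p.$$
The vectors $\nabla X^rV^p$ can be prescribed independently at a point, and $\sum_p\Pi_p$ is invertible. So the map from the jet of $V$ to the matrix $(X^rF\bmod\mathfrak L_i)_{1\le r\le2n}$ is a submersion.

Let $n_i=\dim\mathfrak L_i\ge1$. If $n_i=n$, then $H_i$ always has rank $n$. Otherwise, the $(n-n_i)\times2n$ matrices of deficient rank form a finite union of manifolds of codimension at least
$$2n-(n-n_i)+1>n+1.$$
By Thom's transversality theorem [19], a dense set of $V$ avoids them on $[0,T]\times M$.

Now let the equilibrium $\psi$, with payoffs $V$, have only regular jets. Let $\phi$ satisfy (16) and the final conditions. The final conditions and (3) determine the Taylor series at $T$ recursively, so $\phi-\psi$ is flat at $T$.

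Let $\tau$ be the least time such that $\phi=\psi$ on $[\tau,T]$, and suppose that $\tau>0$. Then $\phi-\psi$ is flat at $\tau$, so the jets of $\phi$ are regular on some interval $[\tau',\tau]$. There, substituting the first equation of (16) into the second gives a closed semilinear parabolic system for $(\Gamma^i)$. The gradients $(\nabla V^i)$ solve the same system and have the same values at $\tau$. By uniqueness they coincide with $(\Gamma^i)$. Thus $\phi=\psi$ on $[\tau',\tau]$, a contradiction. □

## 6 Conclusions

Under restrictions (i)–(iv) of the Introduction, the value function of a single decision maker can be eliminated at an order bounded in terms of the dimensions alone. In the worst case that order is doubly exponential, because the generator of a diffusion can carry out a very long computation before a reward is felt by the control. For games of constant rank, elimination is possible for all payoffs exactly when the players' controls generate the same distribution. Within the class of Assumption A4, an order linear in $n$ is enough for generic data admitting a smooth equilibrium.

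The example behind the lower bound uses noise that depends on the state. We do not know the worst case order for constant noise on a torus. Degenerate noise, noncompact state spaces and dynamics that are not affine in the controls also remain outside Theorem 4.1.
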